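# Prior-Free Shear Correlations to All Orders: Error Bounds for Noiseless Ellipticities and Bounded Shear

Claude

*Autonomous unpublished manuscript*

## Abstract

PDF symmetrization (Zhang, Zhang & Luo 2017) approaches the Cramér-Rao bound for shear correlations to leading order in shear. Its largest gains occur for ring galaxies, for which that bound is zero and the expansion in shear fails. We find the limit that applies instead. We assume noiseless ellipticities, $N$ independent groups of $n$ galaxies, independent isotropic intrinsic shapes, and shears of arbitrary joint distribution below a known amplitude $\delta$.

For any shape distribution with axis ratios bounded away from zero, the worst-case mean squared error of the $n$-point correlation is asymptotically at least $V(\delta')^n/N$ for every $\delta'<\delta$. Here $V$ is the smallest mean square of a weighted ellipticity that is exactly unbiased up to the given amplitude. An exact exchange symmetry lets us approach $(1+C/L)V(3L\delta)^n/N$, for $4\le L\le 1/\delta$, without knowing the shape distribution.

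If a fraction $w$ of the sources are isotropically oriented rings or thin disks, mixed into a regular population, the optimal error for small $\delta$ is $\delta^{2n}/[1+N(w\delta)^n]$ up to constants, for every $N$. If the PDF has a conical cusp and is otherwise regular, the Cramér-Rao bound is reached even when $N\to\infty$ before $\delta\to0$. Neither result needs prior knowledge of the PDF.

## 1. Introduction

The intrinsic shapes of galaxies are a leading source of statistical error in weak lensing. How much of this error can be avoided depends on the probability distribution function (PDF) of the shapes. Bernstein & Jarvis (2002, BJ02 hereafter) derived the optimal weighting for a known PDF, and noticed that the shape noise formally vanishes for thin disks. Zhang, Zhang & Luo (2017, ZZL17 hereafter) removed the need to know the PDF. Their method, PDF-SYM, adjusts a pseudo shear until the measured PDF is symmetric, and approaches the Cramér-Rao (C-R) bound.

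Liu et al. (2024) applied PDF-SYM to shear correlations in survey data. Smit & Kuijken (2018) studied estimators that exploit a central cusp in the PDF. Lin, Li & Liu (2026) learn the score function, which is optimal at linear order in shear. For a known likelihood, Madhavacheril et al. (2015) remove the bias order by order. In statistics, adaptation to an unknown symmetric PDF has been studied extensively for a constant shift (Stone 1975; Gupta, Lee & Price 2023; Wang & Gao 2026).

These treatments either take the signal to be constant or expand in it. In a correlation measurement the shear varies from galaxy to galaxy, with a PDF that is itself unknown. If the shape PDF is singular, the expansion is unavailable and the C-R bound says nothing. This is the case for the ring galaxies of ZZL17. We therefore ask what accuracy is possible when both PDFs are unknown and no expansion is made.

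In §2 we give lower bounds that hold at finite shear. In §3 we introduce an exchange symmetry that is exact for every isotropic shape PDF, and build prior-free estimators from it. §4 treats rings, mixed populations and cusped PDFs. We discuss the limitations in §5. The proofs are in the appendices.

## 2. Lower Bounds at Finite Shear

### 2.1 General Setup

A reduced shear $g$ maps an intrinsic complex ellipticity $e$ to
$$\epsilon=T_ge=\frac{e+g}{1+\bar ge}.$$
This map is an isometry of the unit disk with line element $|d\epsilon|/(1-|\epsilon|^2)$. We write $d$ for the distance, $\sigma$ for the area measure, $r(\epsilon)=\operatorname{artanh}|\epsilon|$, and $D_t=\{r\le t\}$. Densities and gradients refer to this geometry. Compact support means that the axis ratios are bounded away from zero.

We observe $N$ independent groups $(\epsilon_1,\dots,\epsilon_n)$, with $\epsilon_j=T_{g_j}e_j$. The $e_j$ are independent of each other and of the shears, and have a rotation-invariant law $f$. The shears $(g_1,\dots,g_n)$ have an arbitrary law $\phi$ on $D_\delta^n$. The signal and the worst-case error are
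$$\xi(\phi)=\langle g_1\cdots g_n\rangle,\qquad \mathcal R(\hat\xi)=\sup_\phi\,\langle|\hat\xi-\xi(\phi)|^2\rangle .$$
Conjugating some of the $\epsilon_j$ conjugates the corresponding $g_j$, so $n=2$ covers both $\xi_+$ and $\xi_-$. The case $n=1$ is the mean shear of sources spread over redshift. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all estimators based on the ellipticities, including those that know $f$.

Let $M_t\psi(x)$ be the mean of a function $\psi$ over the circle of radius $t$ about $x$. For a law $\mu$, put $A_\mu=\int M_{r(e)}\,\mu(de)$. The mean of $\psi(\epsilon)$ at shear $g$ is then $A_f\psi(g)$. If $p$ is the law of an observed group, and $p_j,\phi_j$ denote marginals, then
$$A_\mu\,\mathrm{id}=\mathrm{id},\qquad A_\mu A_\nu=A_\nu A_\mu,\qquad A_{p_j}=A_{\phi_j}A_f. \tag{1}$$

The first identity, in which $\mathrm{id}(x)=x$, is the mean value property of the holomorphic map $e\mapsto T_xe$ (Seitz & Schneider 1997). For the others, take independent $a\sim\mu$ and $b\sim\nu$, each randomly rotated. The map $T_xT_a$ is $T_{T_xa}$ preceded by a rotation, so $A_\mu A_\nu\psi(x)=\langle\psi(T_xT_ab)\rangle$. Hence $A_\mu A_\nu$ is the operator belonging to the law of $T_ab$. Both identities follow, because $|T_ab|=|T_ba|$.

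Below, $\chi_\rho$ ($\rho\le1$) is a smooth radial probability density supported in $D_\rho$, whose $m$th derivatives are $O(\rho^{-2-m})$. Constants $C$ depend only on $n$ unless stated otherwise.

### 2.2 Replacing the Cramér-Rao Bound

Call a function $\psi$ a *weighted ellipticity* if $\psi(e^{i\theta}\epsilon)=e^{i\theta}\psi(\epsilon)$. Let $\mathcal W_R$ be the set of those that are 1-Lipschitz and vanish outside $D_R$. We say that $\psi$ is *unbiased on* $D_\delta$ if $A_f\psi=\mathrm{id}$ there. Define
$$V_B(\delta)=\inf\Big\{\max_{D_\delta}A_f|\psi|^2:\ \psi\in B\,\mathcal W_B\text{ unbiased on }D_\delta\Big\},\qquad V(\delta)=\lim_{B\to\infty}V_B(\delta).$$
An empty infimum is $+\infty$. These are quantities of the type introduced by Barankin (1949). They are nondecreasing in $\delta$ and at least $\tanh^2\delta$. If $f$ has compact support then $V\le1$, as one sees by cutting off $\mathrm{id}$ far away.

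An observer who knows $f$ can average $\prod_j\psi(\epsilon_j)$, so $N\mathcal R^*\le V(\delta)^n$. Appendix A gives the converse.

**Theorem 1.** *(i) Let $P_\pm$ be the laws of $\epsilon$ at $g=\pm\tanh\delta$, and let $J=\int(dP_+-dP_-)^2/[2(dP_++dP_-)]$. For every isotropic $f$ and every $N$,*
$$\mathcal R^*\ge\frac{\tanh^{2n}\delta}{10+\frac54NJ^n}.$$
*(ii) If $f$ has compact support, then $\liminf_{N\to\infty}N\mathcal R^*\ge V(\delta')^n$ for every $\delta'<\delta$.*

No smoothness of $f$ is required. Part (ii) is an instance of the familiar duality between lower bounds and linear estimators (Donoho & Liu 1991; van der Vaart 1991). The harder question is how close one can come when $f$ is unknown.

## 3. Exchange Symmetrization

### 3.1 Gaussian Pseudo Shears Are Not Enough

Consider first the additive model $x=x^S+g$ of ZZL17, in which $x^S$ has a symmetric PDF $P$. Use $2\times2$ bins and Gaussian pseudo shears of variance $s^2$ and covariance $c$. With infinite data, PDF-SYM returns the value of $-c$ at which
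$$\Gamma=\langle\operatorname{sgn}(x-\hat g)\operatorname{sgn}(x'-\hat g')\rangle=0 .$$

Let $(g,g')=\pm(a,a)$ with probability $t/2$ each, and $(0,0)$ otherwise, so that $\xi=ta^2$. Let $P_s$ be $P$ convolved with a Gaussian of variance $s^2$. The function $\Gamma$ is strictly increasing in $c$. At $t=c=0$ it vanishes, with $\partial_c\Gamma=4P_s(0)^2$ and $\partial_t\Gamma=4(\int_0^aP_s)^2$. Hence
$$\lim_{t\to0}\frac{\hat\xi}{\xi}=\left[\frac{\int_0^aP_s(x)\,dx}{aP_s(0)}\right]^2 .$$

The singular example $P_3$ of ZZL17 behaves as $|x|^{-2/3}$ near zero. For this PDF and $a=s\to0$, the ratio tends to ${}_1F_1(\frac13;\frac32;-\frac12)^2\approx0.81$. The multiplicative bias thus persists however weak the shear is. It does not arise in the tests of ZZL17, whose true shears are Gaussian.

### 3.2 An Exact Symmetry

We instead let the whole joint law $\hat\phi$ of the pseudo shears vary over the laws on $D_\delta^n$, and compare two mock catalogs.

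1. Pseudo shears are drawn independently from the marginals $\hat\phi_j$, rotated at random, and lensed by the ellipticities of an observed group.
2. Ellipticities are drawn independently from the marginals $p_j$, rotated at random, and lensed by a group of pseudo shears.

The difference between the catalogs, tested on $\psi_1,\dots,\psi_n$, is
$$S(\psi_1,\dots,\psi_n;\hat\phi)=\int\prod_jA_{\hat\phi_j}\psi_j(\epsilon_j)\,dp-\int\prod_jA_{p_j}\psi_j(\hat g_j)\,d\hat\phi. \tag{2}$$
We write $S(\psi;\hat\phi)$ when all entries equal $\psi$. By eq. (1),
$$S=\int\prod_jA_{\hat\phi_j}(A_f\psi_j)(g_j)\,d\phi-\int\prod_jA_{\phi_j}(A_f\psi_j)(\hat g_j)\,d\hat\phi .$$
This is antisymmetric under the exchange of $\phi$ and $\hat\phi$, and it involves $A_f\psi_j$ only on $D_{2\delta}$. Therefore $S(\,\cdot\,;\phi)=0$, and
$$S(\psi;\hat\phi)=\xi(\phi)-\xi(\hat\phi)\quad\text{whenever }\psi\text{ is unbiased on }D_{2\delta}. \tag{3}$$

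Eq. (2) does not contain $f$. We can null it for a whole family of test functions, and eq. (3) then controls the error, although we never learn which member of the family is unbiased. The laws $f$ and $\phi$ need not even be identifiable separately.

Related cancellations appear in blind channel identification (Xu et al. 1995), in finite mixtures of symmetric laws (Hunter, Wang & Hettmansperger 2007), and in deconvolution with unknown noise (Gassiat, Le Corff & Lehéricy 2022).

### 3.3 Two Estimators

Let $\hat S$ be eq. (2) with $p$ replaced by the empirical law $\hat p$, and put
$$Q_R(\hat\phi)=\sup_{\psi_j\in\mathcal W_R}|\hat S(\psi_1,\dots,\psi_n;\hat\phi)|.$$
The *plain estimator* is $\hat\xi_R=\xi(\hat\phi)$, where $\hat\phi$ minimizes $Q_R$. All our minimizations are of continuous functions over compact sets, so measurable minimizers exist.

The *weighted estimator* $\hat\xi_{L,B}$ is designed to obtain the right constant. Its parameters $L$ and $B$ play a role like that of the bin number in PDF-SYM. Put $\Delta=L\delta$ and $\lambda=[\delta/(B+3)]^n$.

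1. Let $\tilde p$ be the empirical law of $\epsilon_1$ in the first $\lceil\sqrt N\rceil$ groups. Choose $\psi_0\in B\,\mathcal W_B$ to minimize
$$\max_{D_{2\Delta}}A_{\tilde p}|\psi_0|^2+\log N\,\max_{D_{2\Delta}}|A_{\tilde p}\psi_0-\mathrm{id}|,$$
and set $\psi=A_{\chi_\Delta}\psi_0$.
2. Using the remaining groups, choose $\hat\phi$ to minimize
$$Q(\hat\phi)=\max_{t\in[0,\delta]^n}\big|\hat S(M_{t_1}\psi,\dots,M_{t_n}\psi;\hat\phi)-\hat S(\psi;\hat\phi)\big|+\lambda Q_{B+2}(\hat\phi).$$
3. Return $\hat\xi_{L,B}=\xi(\hat\phi)+\hat S(\psi;\hat\phi)$.

Appendices B and C prove the following.

**Theorem 2.** *For every isotropic $f$, every $B\ge1$, and $4\le L\le1/\delta$,*
$$\limsup_{N\to\infty}N\,\mathcal R(\hat\xi_{L,B})\le(1+C/L)\,V_B(3L\delta)^n .$$

The amplitude $\delta$ is fixed in this limit, and the bound is uniform in $\phi$. Whenever the right side is finite, no systematic error survives at any order in shear. For compactly supported $f$ we may take $B$ large and compare with Theorem 1(ii). Ignorance of the shape PDF then costs at most an enlargement of the shear range by a factor of about $3L$, together with the factor $1+C/L$.

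## 4. Examples

In this section $f$ has a density $q(r)$. We say that it has *finite information* on a range of $r$ if $\sqrt q$ is locally absolutely continuous and $\int q'^2/q\,d\sigma<\infty$ there. The proofs are in Appendices D and E.

### 4.1 Rings and Mixed Populations

We say that $q$ has a *pole* of index $\alpha\in(0,2)$ and strength $\Lambda\ne0$ if, for some $\gamma>0$ and all small $r$,
$$q(r)=\Lambda r^{\alpha-2}+q_1(r),\qquad q_1^{(m)}(r)=O(r^{\alpha-2+\gamma-m}),\quad m=0,1,2. \tag{4}$$
The Fisher information is then infinite, and the C-R bound is zero.

For rings or thin disks with isotropic axes, the axis ratio $e^{-2r}$ is uniform on $[0,1]$. This gives $q=2e^{-2r}/(\pi\sinh2r)$, so $\alpha=1$ and $\Lambda=1/\pi$. If the inclination angle is uniform instead, then $\alpha=1/2$ and $\Lambda=1/\pi^2$. Mixing a fraction $w$ of such sources into a smooth population of finite information replaces $\Lambda$ by $w\Lambda$.

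**Theorem 3.** *Suppose that $q$ has a pole, and has finite information outside every neighborhood of the origin. There is $\delta_0(f)>0$ such that, for all $\delta<\delta_0$ and all $N$, the plain estimator with $R=6\delta$ satisfies*
$$\frac{c\,\delta^{2n}}{1+N(\Lambda\delta^\alpha)^n}\le\mathcal R^*\le\mathcal R(\hat\xi_{6\delta})\le\frac{C\,\delta^{2n}}{1+N(\Lambda\delta^\alpha)^n}.$$
*The constants $c,C>0$ depend only on $\alpha$ and $n$.*

The estimator uses neither $\alpha$ nor $\Lambda$, and it does not classify the galaxies. For isotropically oriented disks, the effective shape variance per galaxy is of order $\delta/w$. At large $N$ the rms error of the shear-shear correlation is thus of order $\delta/(w\sqrt N)$, compared with about $\langle|e|^2\rangle/\sqrt N$ for direct averaging. No estimator based on ellipticities improves this order in the worst case.

### 4.2 Cusped PDFs

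When $I=\int q'^2/q\,d\sigma$ is finite, each shear component has Fisher information $I/2$. The C-R variance of the complex shear is $4/I$ per galaxy. The counterpart of the correlation bound of ZZL17 is therefore $(4/I)^n/N$. A conical cusp makes this value attainable with no systematic floor.

**Theorem 4.** *Suppose that $q$ has compact support and finite information, that $q$ is $C^4$ on some interval $[0,r_0]$, and that $q'(0)\neq0$. Then $V(\delta)\to4/I$ as $\delta\to0$. With $L=\delta^{-1/2}$ and $B=1/\delta$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}N\mathcal R(\hat\xi_{L,B})=\lim_{\delta\to0}\liminf_{N\to\infty}N\mathcal R^*=(4/I)^n .$$

The order of the limits matters. An estimator with a residual bias at any power of $\delta$ would make the first expression infinite. Here the galaxies near the cusp cancel the whole nonlinear response, at a cost in variance that vanishes with $\delta$.

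## 5. Summary and Discussions

The symmetrization idea of ZZL17 has an exact form, valid for every isotropic shape PDF, every bounded shear distribution, and every order $n$. For compactly supported shape PDFs, it approaches the accuracy available to an observer who knows the PDF, up to an enlargement of the shear range. For rings and their mixtures, it attains the optimal error up to a constant at every sample size, provided the shear is small. For the cusped PDFs of Theorem 4, it attains the C-R constant.

Our setting is idealized:

- We use exact ellipticities, rather than the Fourier moments of ZZL17. Pixel noise is added after lensing and does not obey eq. (1).
- The lower bounds do not cover estimators that also use sizes or kinematics.
- The groups are independent, as in the pair simulations of ZZL17. Cosmic variance, shared galaxies and intrinsic alignments are excluded.
- The amplitude $\delta$ must be supplied, and the convergence in Theorems 2 and 4 is not claimed to be uniform in $f$.

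We have not studied the computational cost of the minimizations. The sharp constant in Theorem 3 remains open.

## Appendix A. The Lower Bounds

We use the van Trees inequality (Gill & Levit 1995). Under a prior that vanishes at the ends of its interval, the Bayes mean squared error of a scalar parameter $t$ is at least $[N\langle i(t)\rangle+i_0]^{-1}$. Here $i(t)$ is the Fisher information of one observation, and $i_0$ is that of the prior.

**Part (i).** Let $g_j=s_j\tanh\delta$, where the signs have probabilities $2^{-n}(1+t\prod s_j)$ and $|t|\le1$. Then $\xi=t\tanh^n\delta$.

Put $m=(P_++P_-)/2$, $\tau=d(P_+-P_-)/(2\,dm)$ and $T=\prod\tau(\epsilon_j)$. A group has density $1+tT$ relative to $m^{\otimes n}$. Under that measure $T$ is symmetric, $|T|\le1$, and $\langle T^2\rangle=J^n$. Hence
$$i(t)=\Big\langle\frac{T^2}{1-t^2T^2}\Big\rangle\le\frac{J^n}{1-t^2}.$$
The prior $\frac{15}{16}(1-t^2)^2$ has $i_0=10$ and $\langle(1-t^2)^{-1}\rangle=5/4$. This proves (i).

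**Part (ii).** Let $g\sim\mu$, where $\mu$ is isotropic on $D_\delta$, and let $\epsilon=T_ge$. For a bounded $b$ with $b(e^{i\theta}g)=e^{i\theta}b(g)$, put
$$\tau_b(\epsilon)=\langle b(g)\mid\epsilon\rangle,\qquad c_b=\langle g\,\bar b(g)\rangle=\langle\epsilon\,\bar\tau_b(\epsilon)\rangle .$$
Let $W\le1$ be the supremum of $|c_b|^2/\langle|\tau_b|^2\rangle$ over $\mu$ and $b$ with $\tau_b\ne0$.

For small complex $t$, the law $[1+2\operatorname{Re}(\bar t\prod b(g_j))]\,\mu^{\otimes n}$ has $\xi=t\,c_b^n$. The likelihood ratio of a group is $1+2\operatorname{Re}(\bar t\prod\tau_b(\epsilon_j))$. Since $\langle\tau_b^2\rangle=0$, the information for each real component of $t$ tends to $2\langle|\tau_b|^2\rangle^n$ as $t\to0$. Apply the van Trees inequality to both components, let $N\to\infty$, and then shrink the prior. This gives $\liminf N\mathcal R^*\ge W^n$.

It remains to show that $V(\delta')\le W$. Let $\psi_\mu$ be the orthogonal projection of $\mathrm{id}$ onto the closed span of the $\tau_b$, in $L^2$ of the law of $\epsilon$. It is a weighted ellipticity with $\langle|\psi_\mu|^2\rangle\le W$. For every $b$ we have $\langle(A_f\psi_\mu(g)-g)\bar b(g)\rangle=0$. Thus $A_f\psi_\mu=\mathrm{id}$ holds $\mu$-almost everywhere.

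Fix $0<\eta<1$ and $0<s<\min(1,\delta-\delta')$. Given an isotropic law $\mu'$ on $D_{\delta'}$, let $\mu$ be the following mixture. With probability $1-\eta$ it draws $T_ab$, with $a\sim\mu'$ and $b\sim\chi_s$. With probability $\eta$ it draws uniformly from $D_\delta$.

The law of $\epsilon$ then dominates the measure with density $\eta f\{e:d(e,x)<\delta\}/\sigma(D_\delta)$. This density is lower semicontinuous and positive on the compact set
$$K=\{x:d(x,\operatorname{supp}f)\le\delta'+s\},$$
so it is bounded below there. Hence $\psi_\mu1_K$ is bounded in $L^2(\sigma)$ uniformly in $\mu'$. It follows that $\psi=A_{\chi_s}(\psi_\mu1_K)$ lies in $B\,\mathcal W_B$, with $B$ independent of $\mu'$.

Shears in $D_{\delta'+s}$ map $\operatorname{supp}f$ into $K$. By eq. (1) and Jensen's inequality, $\psi$ is therefore unbiased on $D_{\delta'}$, and
$$\int A_f|\psi|^2\,d\mu'\le W/(1-\eta).$$
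The members of $B\,\mathcal W_B$ that are unbiased on $D_{\delta'}$ form a compact convex set. The integral is continuous, convex in $\psi$, and linear in $\mu'$. By the minimax theorem (Sion 1958), a single $\psi$ satisfies the bound for all $\mu'$. Since $A_f|\psi|^2$ is radial, $V(\delta')\le W/(1-\eta)$. Letting $\eta\to0$ completes the proof.

## Appendix B. Sampling Noise of the Exchange Statistic

Let $Z_R$ be the supremum of $|\hat S-S|$ over all $\hat\phi$ and all $\psi_j\in\mathcal W_R$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Lemma 1.** *If $\delta\le1/2$, $f(D_{R+2\delta})\le F\le1$ and $NF\ge1$, then*
$$\|Z_R\|_2\le C(R+\delta)^n(F^n/N)^{1/2}.$$

*Proof.* The group $t\mapsto T_{\tanh t}$ moves a point $a\in D_\delta$ at the constant speed $|1-a^2|/(1-|a|^2)\le\cosh2\delta<2$. Hence $A_{\hat\phi_j}\psi_j(\epsilon)=w_j(r(\epsilon))\operatorname{sgn}\epsilon$, where $\operatorname{sgn}\epsilon=\epsilon/|\epsilon|$ and $\operatorname{sgn}0=0$, and $w_j$ is 2-Lipschitz and vanishes beyond $R+\delta$.

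Write $w_j(r)=-\int_r^{R+\delta}w_j'$. The error in the first term of eq. (2) is then at most
$$2^n\int_{[0,R+\delta]^n}\Big|\int\prod_j\operatorname{sgn}(\epsilon_j)\,1_{D_{t_j}}(\epsilon_j)\,d(\hat p-p)\Big|\,dt .$$
The product vanishes unless every $e_j$ lies in $D_{R+2\delta}$. The integrand therefore has $L^2$ norm at most $(F^n/N)^{1/2}$.

For the second term, let $g\in D_\delta$. The function $t\mapsto M_t\psi_j(g)$ is 1-Lipschitz and vanishes beyond $R+\delta$. Thus $|A_{p_j}\psi_j(g)|\le(R+\delta)F$, and
$$|(A_{\hat p_j}-A_{p_j})\psi_j(g)|\le\int_0^{R+\delta}|(\hat p_j-p_j)(D_t)|\,dt. \tag{5}$$
By the moment bounds for binomial variables and $NF\ge1$, the right side has $L^{2n}$ norm at most $C(R+\delta)(F/N)^{1/2}$. Expand the product and apply Hölder's inequality. A term with $k\ge1$ error factors has $L^2$ norm at most $C(R+\delta)^nF^n(NF)^{-k/2}$, which is within the stated bound. ∎

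Now suppose that some $\psi\in B\,\mathcal W_R$ is unbiased on $D_{2\delta}$. Since $Q_R(\hat\phi)\le Q_R(\phi)\le Z_R$, eq. (3) gives
$$|\hat\xi_R-\xi|=|S(\psi;\hat\phi)|\le B^n\,[Q_R(\hat\phi)+Z_R]\le2B^nZ_R. \tag{6}$$

## Appendix C. Error of the Weighted Estimator

We prove Theorem 2. Assume that $V_B(3\Delta)$ is finite, and fix $v>V_B(3\Delta)$. Put $\chi=\chi_\Delta$ and $N'=N-\lceil\sqrt N\rceil$. All estimates below are uniform in $\phi$.

**The pilot sample.** By the Dvoretzky-Kiefer-Wolfowitz inequality, $\sup_t|(\tilde p-p_1)(D_t)|\le N^{-1/8}$ except with probability $2e^{-2N^{1/4}}$. The estimator is bounded independently of $N$, so the exceptional event contributes $o(1/N)$ to the error. We condition on a pilot sample outside it.

As in eq. (5), replacing $\tilde p$ by $p_1$ changes the pilot criterion by $O(N^{-1/8}\log N)$, uniformly on $B\,\mathcal W_B$. By eq. (1), a minimizer in the definition of $V_B(3\Delta)$ has population criterion at most $V_B(3\Delta)$. For large $N$ we therefore have
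$$A_{p_1}|\psi_0|^2\le v,\qquad|A_{p_1}\psi_0-\mathrm{id}|\le v/\log N\qquad\text{on }D_{2\Delta}. \tag{7}$$

**Second moments.** Put $U=A_f|\psi_0|^2$, so that $A_{\phi_1}U\le v$ on $D_{2\Delta}$. Let $u$ and $u'$ be the uniform densities on $D_\Delta$ and $D_{\Delta+\delta}$.

The kernel of $A_{u'}A_{\phi_1}$ equals $1/\sigma(D_{\Delta+\delta})$ on $D_\Delta$, so it dominates $u/C$. The kernel of $A_\chi A_{\phi_1}$ differs from $\chi$ by at most $\delta\max|\nabla\chi|$, so it dominates $\chi-(C/L)u$. Since $L\ge4$,
$$A_uU\le Cv,\qquad A_\chi U\le(1+C/L)v\qquad\text{on }D_{3\delta}. \tag{8}$$
We also have $|\nabla\chi|\le Cu/\Delta$. Jensen's inequality now gives
$$A_f|\psi|^2\le(1+C/L)v,\qquad A_f|\nabla\psi|^2\le Cv/\Delta^2\qquad\text{on }D_{3\delta}. \tag{9}$$

**A nearby unbiased function.** Let $\psi'=A_{\phi_1}\psi$. By eqs. (1) and (7), $|A_f\psi'-\mathrm{id}|\le v/\log N$ on $D_{2\delta}$. The possible functions $\psi'$ are supported in $D_{B+2}$ and bounded in $C^2$, so they have compact closure in $C^1$.

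It follows that $\psi'$ is within $o(1)$ in $C^1$ of a member $\psi^*$ of this closure that is exactly unbiased on $D_{2\delta}$. Otherwise some sequence with vanishing bias would stay away from all unbiased members, while a subsequence would converge to one.

Let $\bar Q$ be $Q$ with $S$ in place of $\hat S$. The quantity $S(\psi';\hat\phi)$ is an average of the values $S(M_{t_1}\psi,\dots,M_{t_n}\psi;\hat\phi)$, so the first term of $\bar Q$ bounds $|S(\psi;\hat\phi)-S(\psi';\hat\phi)|$. By multilinearity, the second term bounds $|S(\psi';\hat\phi)-S(\psi^*;\hat\phi)|$ for large $N$, since $\lambda$ is fixed. Thus
$$|S(\psi;\hat\phi)-S(\psi^*;\hat\phi)|\le\bar Q(\hat\phi). \tag{10}$$

**Decomposition of the error.** Define
$$G=\int\prod_j\psi(\epsilon_j)\,d(\hat p-p),\qquad Y=\sup_{t\in[0,\delta]^n,\ \hat\phi}\big|(\hat S-S)(M_{t_1}\psi,\dots,M_{t_n}\psi;\hat\phi)-G\big| .$$
Then $|Q-\bar Q|\le2Y+\lambda Z_{B+2}$. Since $\bar Q(\phi)=0$, the minimizer of $Q$ satisfies $\bar Q(\hat\phi)\le4Y+2\lambda Z_{B+2}$.

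By eq. (3), $\hat\xi_{L,B}-\xi=\hat S(\psi;\hat\phi)-S(\psi^*;\hat\phi)$. With eq. (10) this gives
$$|\hat\xi_{L,B}-\xi|\le|G|+5Y+2\lambda Z_{B+2}. \tag{11}$$

Put $E=(v^n/N')^{1/2}$. Eq. (9) gives $\|G\|_2\le(1+C/L)E$. Lemma 1 with $F=1$ gives $\lambda\|Z_{B+2}\|_2\le C\delta^n/\sqrt{N'}$. This is at most $CE/L$, because $v\ge\tanh^23\Delta\ge\Delta^2/2$. We bound $Y$ by treating the two terms of eq. (2) separately.

**The first term.** Each $A_{\hat\phi_j}M_{t_j}$ is an average of operators $M_s$ with $s\le2\delta$. The contribution to $Y$ is therefore at most $\sup_{s\in[0,2\delta]^n}|H(s)-H(0)|$, where
$$H(s)=\int\prod_jM_{s_j}\psi(\epsilon_j)\,d(\hat p-p).$$
This supremum is at most
$$\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,n\}}\int_{[0,2\delta]^{\mathcal I}}|\partial_{\mathcal I}H(s_{\mathcal I},0)|\,ds_{\mathcal I}.$$
We have $|\partial_sM_s\psi|\le M_s|\nabla\psi|$, and the ellipticities are independent given the shears. Eq. (9) therefore gives $\|\partial_{\mathcal I}H\|_2\le C\Delta^{-|\mathcal I|}E$. The sum has $L^2$ norm at most $CE/L$.

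**The second term.** This involves $A_{\hat p_j}\psi$ and $A_{p_j}\psi$ only on $D_{2\delta}$, where $|A_{p_j}\psi|\le C\sqrt v$. Their difference $X_j$ is a weighted ellipticity, so $X_j(0)=0$ and
$$\max_{D_{2\delta}}|X_j|\le\int_0^{2\delta}|\nabla X_j(\tanh s)|\,ds .$$
Here $\nabla X_j$ is a centered sample mean of terms bounded by $(C/\Delta)A_uM_{r(\epsilon_j)}|\psi_0|$. Their mean square is at most $(C/\Delta)^2A_{\phi_j}A_uU\le Cv/\Delta^2$, by eq. (8). Hence the maximum of $|X_j|$ has $L^2$ norm at most $(C/L)(v/N')^{1/2}$.

In the expanded product, the terms with one factor $X_j$ contribute at most $CE/L$. Those with several factors contribute $O(1/N)$, by eq. (5).

Altogether $\|Y\|_2\le CE/L+O(1/N)$. Insert these bounds in eq. (11), let $N\to\infty$, and let $v\downarrow V_B(3\Delta)$. This proves Theorem 2.

## Appendix D. Local Inversion of a Pole

For a real radial kernel $k$, put $A_k\psi(x)=\int k(d(x,y))\psi(y)\,d\sigma(y)$. This is a superposition of circle means, so it commutes with every $A_\mu$. Write $[h]_\rho=\max_{D_{3\rho}}(|h|+\rho|\nabla h|)$.

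**Lemma 2.** *Let $k$ satisfy eq. (4). For all small $\rho$ and every $C^1$ weighted ellipticity $h$, there is a smooth weighted ellipticity $\psi$ supported in $D_{3\rho}$ such that*
$$A_k\psi=A_{\chi_\rho}h\ \text{ on }D_\rho,\qquad|\nabla^m\psi|\le C_{\alpha,m}\,|\Lambda|^{-1}\rho^{-\alpha-m}\,[h]_\rho .$$

*Proof.* We may assume $\Lambda>0$. For smooth $\nu,\nu'$ supported in $D_{2\rho}$, put $\mathcal E(\nu,\nu')=\int(A_k\nu)\,\overline{\nu'}\,d\sigma$. Let $\tilde\nu(z)$ be the Lebesgue density of the measure $\nu\,d\sigma$ in the variable $z=x/\rho$. We first show that, for small $\rho$,
$$\mathcal E(\nu,\nu)\ge c_\alpha\Lambda\rho^{\alpha-2}\,\|\tilde\nu\|^2_{H^{-\alpha/2}(\mathbb R^2)}. \tag{12}$$

Use the variable
$$s=\sinh d(x,y)=\frac{|x-y|}{\sqrt{(1-|x|^2)(1-|y|^2)}} .$$
Then $k=\Lambda s^{\alpha-2}+k_2(s)$, where $k_2$ obeys the remainder bounds of eq. (4), after reducing $\gamma$ to at most 2.

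Put $a(z)=(1-\rho^2|z|^2)^{1-\alpha/2}$. The main term of $\mathcal E(\nu,\nu)$ is $\Lambda\rho^{\alpha-2}$ times the Euclidean energy of $a\tilde\nu$ for the kernel $|z-z'|^{\alpha-2}$. The Fourier transform of this kernel is a positive multiple of $|\kappa|^{-\alpha}\ge(1+|\kappa|^2)^{-\alpha/2}$. Multiplication by $1/a$, smoothly cut off outside $|z|\le2$, is bounded on $H^{-\alpha/2}$ uniformly in small $\rho$. The main term therefore satisfies eq. (12).

Split $k_2$ smoothly into pieces with $s$ of order $2^{-i}\rho$, where $i$ is bounded below, and cut off smoothly outside $|z|,|z'|\le2$. The $i$th piece is supported where $|z-z'|=O(2^{-i})$. Its derivatives of order $m\le2$ in $(z,z')$ are $O((2^{-i}\rho)^{\alpha-2+\gamma}2^{im})$.

By Schur's test, its norm from $L^2$ to $L^2$ is $O(\rho^{\alpha-2+\gamma}2^{-i(\alpha+\gamma)})$. The bound from $H^{-1}$ to $H^1$ is larger by a factor $O(2^{2i})$. By interpolation, its norm from $H^{-\alpha/2}$ to $H^{\alpha/2}$ is $O(\rho^{\alpha-2+\gamma}2^{-i\gamma})$. The sum over $i$ is $O(\rho^\gamma)$ relative to the main term. This proves eq. (12).

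Complete the space of such $\nu$ in the inner product $\mathcal E$. By eq. (12) and $H^1\subset H^{\alpha/2}$, integration against a $C^1$ function $\zeta$ is a functional of norm at most $C_\alpha[\zeta]_\rho(\Lambda\rho^{\alpha-2})^{-1/2}$. The Riesz theorem gives an element $\omega$ with $\mathcal E(\omega,\nu)=\int h\bar\nu\,d\sigma$ for all $\nu$. Its norm is at most $C_\alpha[h]_\rho(\Lambda\rho^{\alpha-2})^{-1/2}$.

Take smooth $\omega_i\to\omega$, and define $\psi=\lim_iA_{\chi_\rho}\omega_i$. The $m$th derivatives in $x$ of $\zeta_x=\chi_\rho(d(x,\cdot))$ have $[\,\cdot\,]_\rho=O(\rho^{-2-m})$. Hence all derivatives converge uniformly and satisfy the stated bounds.

For $g\in D_\rho$, the function $\zeta_g$ is supported in $D_{2\rho}$. Therefore
$$A_k\psi(g)=\lim_iA_{\chi_\rho}A_k\omega_i(g)=\lim_i\mathcal E(\omega_i,\zeta_g)=A_{\chi_\rho}h(g).$$
Finally, averaging $e^{-i\theta}\psi(e^{i\theta}\,\cdot)$ over $\theta$ makes $\psi$ a weighted ellipticity and preserves both conclusions. ∎

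## Appendix E. Poles and Cusps

**Theorem 3, upper bound.** Here the constants may also depend on $\alpha$. Apply Lemma 2 with $k=q$, $h=\mathrm{id}$ and $\rho=2\delta$. Since $A_{\chi_\rho}\mathrm{id}=\mathrm{id}$, we obtain $\psi\in B\,\mathcal W_{6\delta}$ that is unbiased on $D_{2\delta}$, with $B\le C/(\Lambda\delta^\alpha)$.

For small $\delta$, the mass $F=f(D_{8\delta})$ is comparable to $\Lambda\delta^\alpha$. If $NF\ge1$, Lemma 1 and eq. (6) give $\mathcal R(\hat\xi_{6\delta})\le C\delta^{2n}/(NF^n)$. In all cases $\mathcal R(\hat\xi_{6\delta})\le4\delta^{2n}$. Together these give the upper bound.

**Theorem 3, lower bound.** We have $J\le\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. Write $\sqrt q=s_1+s_2$, where $s_2(r)=\sqrt{q(\max(r,\delta))}$. For small $\delta$, the hypotheses give
$$\int s_1^2\,d\sigma\le C\Lambda\delta^\alpha,\qquad\int(s_2')^2\,d\sigma\le C\Lambda\delta^{\alpha-2}.$$
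The density at shear $g$ is $q(d(g,\cdot))$. Moving $g$ through a distance $2\delta$ changes $s_2(d(g,\cdot))$ by at most $2\delta\|s_2'\|_{L^2(\sigma)}$ in $L^2(\sigma)$. It changes $s_1(d(g,\cdot))$ by at most $2\|s_1\|_{L^2(\sigma)}$. Hence $J\le C\Lambda\delta^\alpha$, and Theorem 1(i) applies.

**Theorem 4.** Write a weighted ellipticity as $\psi=w(r)\operatorname{sgn}\epsilon$. The linear response of $A_f\psi$ at $g=0$ is $-\frac12\int wq'\,d\sigma$. If this equals 1, the Cauchy-Schwarz inequality gives $A_f|\psi|^2(0)\ge4/I$. Thus $V\ge4/I$, and Theorem 1(ii) gives the lower bound.

For the upper bound, fix $\eta>0$. By approximating $w=-2q'/(Iq)$ in $L^2(f)$ and rescaling, we obtain a smooth, compactly supported $\psi_0$ with unit linear response and $A_f|\psi_0|^2(0)\le4/I+\eta$. The function $h=\mathrm{id}-A_f\psi_0$ is smooth and odd, and has no linear term. Hence $[h]_\rho=O(\rho^3)$.

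Let $\mathcal L$ be the Laplacian of our metric. Near the origin, the kernel
$$k=\mathcal Lq=q''+2\coth(2r)\,q'$$
satisfies eq. (4) with $\alpha=\gamma=1$ and $\Lambda=q'(0)$. There is no point mass at the origin, because $q'$ is bounded. Lemma 2 gives $\psi_1$, supported in $D_{3\rho}$, with $A_k\psi_1=A_{\chi_\rho}h$ on $D_\rho$ and $|\nabla^m\psi_1|=O(\rho^{2-m})$.

Set $\psi=A_{\chi_\rho}\psi_0+\mathcal L\psi_1$. Green's formula gives, on $D_\rho$,
$$A_f\psi=A_{\chi_\rho}A_f\psi_0+A_k\psi_1=A_{\chi_\rho}\mathrm{id}=\mathrm{id}.$$
The correction $\mathcal L\psi_1$ is $O(1)$ and is supported on a set of probability $O(\rho^2)$. Therefore $\max_{D_\rho}A_f|\psi|^2\to A_f|\psi_0|^2(0)$ as $\rho\to0$.

The support of $\psi$ stays bounded, and its Lipschitz constant is $O(1/\rho)$. With $\rho=3L\delta=3\sqrt\delta$ and $B=1/\delta$, it lies in $B\,\mathcal W_B$ for small $\delta$. Since $\eta$ is arbitrary, $V_B(3L\delta)\to4/I$, and so $V(\delta)\to4/I$. Theorem 2 completes the proof.

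## References

- Barankin, E. W. 1949, Ann. Math. Statist., 20, 477
- Bernstein, G. M., & Jarvis, M. 2002, AJ, 123, 583
- Donoho, D. L., & Liu, R. C. 1991, Ann. Statist., 19, 668
- Gassiat, E., Le Corff, S., & Lehéricy, L. 2022, arXiv:2006.14226
- Gill, R. D., & Levit, B. Y. 1995, Bernoulli, 1, 59
- Gupta, S., Lee, J. C. H., & Price, E. 2023, arXiv:2306.16573
- Hunter, D. R., Wang, S., & Hettmansperger, T. P. 2007, arXiv:0708.0499
- Lin, S., Li, X., & Liu, X. 2026, arXiv:2606.25596
- Liu, Z., Zhang, J., Li, H., Shen, Z., & Liu, C. 2024, arXiv:2310.11209
- Madhavacheril, M. S., McDonald, P., Sehgal, N., & Slosar, A. 2015, arXiv:1407.1906
- Seitz, C., & Schneider, P. 1997, A&A, 318, 687
- Sion, M. 1958, Pacific J. Math., 8, 171
- Smit, M., & Kuijken, K. 2018, arXiv:1711.06863
- Stone, C. J. 1975, Ann. Statist., 3, 267
- van der Vaart, A. 1991, Ann. Statist., 19, 178
- Wang, Q., & Gao, C. 2026, arXiv:2609.20749
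- Xu, G., Liu, H., Tong, L., & Kailath, T. 1995, IEEE Trans. Signal Process., 43, 2982
- Zhang, J., Zhang, P., & Luo, W. 2017, ApJ, 834, 8 (arXiv:1606.09397)
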